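\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Psucc}{P_{\mathrm{succ}}}
\newcommand{\etatr}{\eta_{\mathrm{tr}}}
\newcommand{\bi}{\mathsf{b}}

\title{A Short Proof of Quadratic Convergence of the\\
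Sum-of-Squares Hierarchy for Quantum Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ta and Tran introduced a sum-of-squares hierarchy of upper bounds on the best
probability of sending one of $k$ equiprobable messages through one use of a
finite-dimensional quantum channel. They proved that the error at level $L$ is
$O(d_A^2/L^2)$ times the advantage over random guessing, where $d_A$ is the input
dimension. We give a short proof of their full convergence theorem, with the explicit
factor $5d_A^2/L^2$ for every $L\ge1$. The divergence theorem gives the action of a
squared kernel and expresses its distortion as a ratio of two integrals. For a suitable
kernel, one orthogonality relation evaluates this ratio exactly. The certificate is then
a finite sum over codes. The proof needs no spherical harmonics, no estimates for zeros
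of orthogonal polynomials, and no measurable selection.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about a noisy channel is how well a single use of it can carry one of
$k$ equally likely messages. For a quantum channel $\Phi$ with input dimension $d_A$,
let $\Psucc(\Phi,k)$ be the best success probability without shared entanglement.
Delsol, Fawzi, Kochanowski and Ramachandran \cite{DFKR} showed that this number is
NP-hard to compute already for $k=2$. They also gave semidefinite upper bounds whose
error at level $m$ is $O(m^{-1/2})$ in fixed dimensions.

Ta and Tran \cite{TT} obtained faster convergence with a sum-of-squares (SOS) hierarchy
$U_L(\Phi,k)$. Their main result \cite[Theorem~4.5]{TT} says that, for all $k\ge2$ and
$L\ge1$, with $P=\Psucc(\Phi,k)$,
\begin{equation}
 P\le U_L(\Phi,k)\le\min\Bigl\{1,\ P+\rho_{2d_A,L}\Bigl(P-\frac1k\Bigr)\Bigr\},
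 \qquad
 \rho_{2d_A,L}\le4c_1\frac{d_A^2}{L^2}.
 \label{eq:intro-main}
\end{equation}
Here $c_1$ is an absolute constant, and $\rho_{D,L}$ is the least distortion of a kernel
$q(\ip{v}{y})^2$ on the unit sphere of $\R^D$ with $\deg q\le L$; it is defined in
\eqref{eq:rho}.

\paragraph{Our approach and main results.}
We prove both parts of \eqref{eq:intro-main} from scratch, for the same hierarchy and
the same $\rho_{2d_A,L}$. The second part comes out in the closed form
\begin{equation}
 \rho_{2d_A,L}\le\frac{d_A(2d_A+3)}{L(L+2d_A+2)}
 \le\min\Bigl\{\frac{d_A}{L},\ \frac{5d_A^2}{L^2}\Bigr\}
 \qquad(d_A\ge1,\ L\ge1),
 \label{eq:intro-rate}
\end{equation}
so one may take $c_1=5/4$. Apart from calculus and linear algebra, the proof uses two
textbook facts: duality for state discrimination and Carath\'eodory's theorem.

\subsection{Technical overview}

\emph{Integrating over the ball.}
The proof in \cite{TT} analyzes the kernel through spherical harmonics and the
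Funk--Hecke formula. We apply the divergence theorem instead. It shows at once that the
kernel acts on states as a depolarizing channel. It also shows that the distortion of
$q$ is
\begin{equation}
 \frac D2\cdot
 \frac{\int_{-1}^1q(t)^2\,(1-t^2)^{(D-1)/2}\,dt}
      {\int_{-1}^1t\,q(t)q'(t)\,(1-t^2)^{(D-1)/2}\,dt}.
 \label{eq:intro-ratio}
\end{equation}

\emph{Evaluating one kernel exactly.}
The quadratic rate in \cite{TT} is assembled from three estimates. For $D\ge3$ and $L$
above a constant multiple of $D$, it is imported from Fang and Fawzi \cite{FF}, who
reduce a generalized Toeplitz eigenvalue problem to a bound from \cite{DJ} on the
largest zero of a Gegenbauer polynomial. The case $D=2$ and the low levels each need
their own argument. Formula \eqref{eq:intro-ratio} lets us bypass all three. It
suggests taking a polynomial whose differential equation relates $tq'$ to $q$, and
choosing its orthogonality weight so that the second-derivative term integrates to
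zero. This gives the value of \eqref{eq:intro-ratio} exactly, for all $D$ and $L$ at
once.

\emph{Passing to finitely many codes before using duality.}
In \cite{TT}, an optimal dual matrix is chosen for every code and then integrated. This
requires a measurable selection theorem, together with a Gram representation of the
integral. We reverse the order. We first replace the integral by a finite average,
which involves only polynomials, and then choose dual matrices for the finitely many
codes that occur. The sums of squares can then be written down directly.

\subsection{Related work}

\emph{Channel coding.}
The hierarchy and the theorem are due to Ta and Tran \cite{TT}, and theirs is the only
earlier proof that we know. We keep their idea of averaging dual solutions against a
product kernel, their affine correction of the average, and their elementary arguments
for $P\le U_L\le1$. No result of \cite{TT} is assumed. Our contribution is to obtain
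the kernel identity and the rate from the two short computations in
Lemma~\ref{lem:kernel} and Proposition~\ref{prop:rate}, and to remove the selection
step.

\emph{Polynomial kernels.}
Kernel certificates on the sphere go back to Reznick \cite{Rez}. Fang and Fawzi
\cite{FF} optimized the squared kernel to get quadratic rates, and Magron \cite{Mag}
treated products of spheres. Navascu\'es, Owari and Plenio \cite{NOP} had earlier
expressed the quadratic convergence of PPT symmetric extensions as an amount of
depolarizing noise. Replacing a kernel integral by a positive finite sum is a known
device; see Slot \cite[Lemma~11]{Slot} and Cristancho and Velasco \cite{CV}. The
polynomial that we use and its differential equation are classical
\cite[\S4.7]{Sze}, and squares of Gegenbauer polynomials with a raised parameter appear
in the theory of spherical designs \cite{DGS}. Estimates comparable to
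\eqref{eq:intro-rate} can also be extracted from bounds on extreme zeros
\cite{DJ,Nik}. The interest of \eqref{eq:intro-rate} here lies in its direct proof.

\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:hierarchy} give the definitions and the
elementary bounds. Section~\ref{sec:convergence} proves the convergence theorem and
derives its consequence for two messages.

\section{Background}
\label{sec:background}

\subsection{Problem statement}

Let $A=\C^{d_A}$ and $B=\C^{d_B}$, and let $\Phi:\cL(A)\to\cL(B)$ be completely
positive and trace preserving. Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. Define
\begin{equation}
 P=\Psucc(\Phi,k)=\max\ \frac1k\sum_{i=1}^k\Tr\bigl[M_i\Phi(\xi_i)\bigr],
 \label{eq:P}
\end{equation}
where the $\xi_i$ range over density operators on $A$ and $(M_i)$ over POVMs on $B$,
that is, $M_i\succeq0$ and $\sum_iM_i=I_B$. Taking $M_i=I_B/k$ shows that $P\ge1/k$.
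The objective is linear in each $\xi_i$, so some maximizer has pure input states.

We use the duality theorem for state discrimination \cite[\S3.1]{Wat}: for density
operators $\omega_1,\dots,\omega_k$ on $B$,
\begin{equation}
 \max_{(M_i)\text{ POVM}}\ \frac1k\sum_{i=1}^k\Tr[M_i\omega_i]
 =\min\bigl\{\Tr Z:\ Z=Z^\dagger,\ Z\succeq\omega_i/k\text{ for all }i\in[k]\bigr\},
 \label{eq:duality}
\end{equation}
and the minimum is attained.

\subsection{Sum-of-squares certificates on products of spheres}

For $D\ge2$, let $\sphere$ and $\ball$ be the unit sphere and the unit ball of $\R^D$,
and put $\cX=\sphere^k$. We consider polynomials in real variables
$x=(x_1,\dots,x_k)$, with $x_j\in\R^D$. The \emph{block degree} of a scalar or matrix
polynomial is its largest degree in a single block $x_j$. We write $F\equiv G$ if every
entry of $F-G$ lies in the ideal generated by $\norm{x_j}^2-1$, $j\in[k]$. For
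polynomials in one block $v$, the ideal is generated by $\norm v^2-1$.

A Hermitian matrix polynomial $F$ is \emph{$L$-SOS} if $F\equiv\sum_rR_rR_r^\dagger$
for finitely many complex matrix polynomials $R_r$ of block degree at most $L$. For a
real scalar polynomial, the factors and the ideal are taken over $\R$. An $L$-SOS
polynomial is positive semidefinite at every point of $\cX$.

We also use Carath\'eodory's theorem, in the form that the convex hull of a compact
subset of $\R^N$ is compact \cite[Theorem~17.2]{Roc}. A mean always lies in the closed
convex hull of the values averaged. Hence, for a continuous map $G:\cX\to\R^N$ and a
probability measure $\pi$ on $\cX$, there are a finite set $\cF\subset\cX$ and weights
$p_y\ge0$ such that
\begin{equation}
 \int_{\cX}G\,d\pi=\sum_{y\in\cF}p_y\,G(y).
 \label{eq:caratheodory}
\end{equation}

\subsection{Positive squared kernels on the sphere}

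Let $\mu$ be the uniform probability measure on $\sphere$, and let $v\in\sphere$. A
polynomial $q\in\R[t]$ is \emph{normalized} if $\int q(\ip vy)^2\,d\mu(y)=1$. For such
$q$, set
\begin{equation}
 \lambda(q)=\int_{\sphere}q(\ip vy)^2\,\frac{D\ip vy^2-1}{D-1}\,d\mu(y).
 \label{eq:lambda}
\end{equation}
By rotation invariance, neither integral depends on $v$. The number $\lambda(q)$ is
called $\lambda_2(q)$ in \cite{TT}. As there, we define
\begin{equation}
 \lambda_{D,L}=\max\{\lambda(q):\ q\text{ normalized},\ \deg q\le L\},
 \qquad
 \rho_{D,L}=\lambda_{D,L}^{-1}-1.
 \label{eq:rho}
\end{equation}
The maximum is over a compact set, and Proposition~\ref{prop:rate} will show that it is
positive.

\section{The sum-of-squares hierarchy}
\label{sec:hierarchy}

Take $D=2d_A$ and let $V$ be the $d_A\times D$ matrix $(I_A\ \ \mathrm iI_A)$. It maps
$\sphere$ onto the unit vectors of $A$, and $VV^\dagger=2I_A$. Put
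\[
 \sigma(v)=\Phi\bigl(Vvv^\top V^\dagger\bigr)\quad(v\in\R^D),
 \qquad
 \tau=\Phi(I_A/d_A).
\]
Then $\Tr\sigma(v)=\norm v^2$ and $\Tr\tau=1$. A point $x\in\cX$ is a code with pure
inputs, and its outputs are $\sigma(x_1),\dots,\sigma(x_k)$.

\begin{definition}[{\cite[Definition~3.1]{TT}}]
\label{def:hierarchy}
Let $L\ge1$, let $\gamma\in\R$, and let $Y(x)$ be a Hermitian $d_B\times d_B$ matrix
polynomial of block degree at most $2L$. The pair $(\gamma,Y)$ is \emph{feasible} if
\[
 Y(x)-\frac1k\sigma(x_i)\quad(i\in[k])
 \qquad\text{and}\qquad
 \gamma-\Tr Y(x)
\]
are all $L$-SOS. The infimum of $\gamma$ over feasible pairs is $U_L(\Phi,k)$.
\end{definition}

\begin{proposition}
\label{prop:basic}
For every $L\ge1$, we have $P\le U_L(\Phi,k)\le1$.
\end{proposition}

\begin{proof}
Let $(\gamma,Y)$ be feasible, and let $x\in\cX$ and $(M_i)$ attain $P$. Then
\[
 P=\frac1k\sum_i\Tr[M_i\sigma(x_i)]\le\sum_i\Tr[M_iY(x)]=\Tr Y(x)\le\gamma.
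\]
For the upper bound, Kraus operators $K_r$ of $\Phi$ give
$\sigma(v)=\sum_r(K_rVv)(K_rVv)^\dagger$, so each $\sigma(x_j)$ is $1$-SOS. The
polynomial $Y=\frac1k\sum_j\sigma(x_j)$ has $\Tr Y\equiv1$, and so $(1,Y)$ is feasible.
\end{proof}

\section{Quadratic convergence}
\label{sec:convergence}

\subsection{Kernel certificates and convergence}

\noindent\textbf{The kernel identity.}
Let $|\sphere|$ be the surface area of $\sphere$. For $f\in\R[t]$ and $v\in\sphere$,
define the ball integral
\begin{equation}
 \bi(f)=\frac1{|\sphere|}\int_{\ball}f(\ip vy)\,dy
 =\theta_D\int_{-1}^1f(t)\,(1-t^2)^{(D-1)/2}\,dt,
 \label{eq:ball}
\end{equation}
where $\theta_D>0$ depends only on $D$. The second equality holds because the slice
$\{y\in\ball:\ip vy=t\}$ is a $(D-1)$-dimensional ball of radius $\sqrt{1-t^2}$. That
slice has center $tv$, so we also have
\begin{equation}
 \frac1{|\sphere|}\int_{\ball}f(\ip vy)\,y\,dy=\bi(tf)\,v.
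 \label{eq:center}
\end{equation}

\begin{lemma}
\label{lem:kernel}
Let $D\ge2$, let $q$ be normalized, and put $\lambda=\lambda(q)$. Then
\begin{equation}
 \lambda=2\,\bi(tqq'),\qquad 1-\lambda=D\,\bi(q^2),
 \label{eq:lambda-ball}
\end{equation}
and, as polynomials in $v\in\R^D$,
\begin{equation}
 \int_{\sphere}q(\ip vy)^2\,yy^\top d\mu(y)
 \equiv\lambda\,vv^\top+(1-\lambda)\frac{I_D}{D}.
 \label{eq:depolarize}
\end{equation}
\end{lemma}

\begin{proof}
Call the left side of \eqref{eq:depolarize} $M(v)$, and first let $v\in\sphere$. The
outer normal to $\ball$ at $y\in\sphere$ is $y$. So the divergence theorem, applied
entrywise to $g(y)=q(\ip vy)^2$, gives
\[
 M(v)=\frac1{|\sphere|}\int_{\ball}\bigl(g(y)I_D+\nabla g(y)\,y^\top\bigr)\,dy.
\]
Since $\nabla g(y)=2(qq')(\ip vy)\,v$, equations \eqref{eq:ball} and \eqref{eq:center}
turn this into
\[
 M(v)=\alpha I_D+\beta\,vv^\top,\qquad\alpha=\bi(q^2),\quad\beta=2\,\bi(tqq').
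\]
Normalization says that $\Tr M(v)=D\alpha+\beta=1$, and \eqref{eq:lambda} says that
\[
 (D-1)\lambda=D\,v^\top M(v)v-\Tr M(v)=(D-1)\beta.
\]
This proves \eqref{eq:lambda-ball}, and shows that the two sides of
\eqref{eq:depolarize} agree on $\sphere$.

Both sides are even polynomials in $v$; for $M$, substitute $y\mapsto-y$. Multiplying
the homogeneous parts of their difference by suitable powers of $\norm v^2$ gives a
congruent polynomial that is homogeneous. It vanishes on $\sphere$, so it is zero.
\end{proof}

\medskip
\noindent\textbf{An explicit kernel.}
By \eqref{eq:lambda-ball}, a good kernel is one for which $\bi(tqq')$ is large compared
with $\bi(q^2)$.

\begin{proposition}
\label{prop:rate}
For all $D\ge2$ and $L\ge1$, we have $0<\lambda_{D,L}<1$ and
\begin{equation}
 \rho_{D,L}\le\frac{D(D+3)}{2L(L+D+2)}
 \le\min\Bigl\{\frac D{2L},\ \frac54\,\frac{D^2}{L^2}\Bigr\}.
 \label{eq:rate}
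\end{equation}
\end{proposition}

\begin{proof}
Equip $\R[t]$ with the inner product $(f,g)=\bi\bigl((1-t^2)fg\bigr)$, whose weight is
proportional to $(1-t^2)^{(D+1)/2}$. Let $q$ be a normalized polynomial of degree $L$
that is orthogonal to all polynomials of lower degree. It is a multiple of the
Gegenbauer polynomial $C_L^{(D/2+1)}$, and it satisfies
\begin{equation}
 Tq:=(D+3)\,tq'-(1-t^2)\,q''=\kappa q,\qquad\kappa=L(L+D+2).
 \label{eq:ode}
\end{equation}
We recall why. The operator $T$ is symmetric for $(\cdot,\cdot)$, because
$(1-t^2)^{(D+1)/2}\,Tf=-\bigl((1-t^2)^{(D+3)/2}f'\bigr)'$. It sends $t^j$ to
$j(j+D+2)t^j$ plus lower terms. So $r=Tq-\kappa q$ has degree less than $L$, and
$(r,r)=(q,Tr-\kappa r)=0$.

Now multiply \eqref{eq:ode} by $q$ and apply $\bi$. The second-derivative term becomes
$(q,q'')$, which is zero by orthogonality. What remains is
\[
 (D+3)\,\bi(tqq')=\kappa\,\bi(q^2)>0.
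\]
By \eqref{eq:lambda-ball}, it follows that $\lambda(q)>0$ and
\[
 \frac1{\lambda(q)}-1=\frac{D\,\bi(q^2)}{2\,\bi(tqq')}=\frac{D(D+3)}{2\kappa}.
\]
As $\lambda_{D,L}\ge\lambda(q)$, this proves $\lambda_{D,L}>0$ and the first inequality
in \eqref{eq:rate}. The second follows from $D+3\le L+D+2$ and $D+3\le5D/2$. Finally,
\eqref{eq:lambda-ball} shows that every normalized polynomial has $\lambda<1$.
\end{proof}

\medskip
\noindent\textbf{A feasible SOS certificate.}
We return to $D=2d_A$.

\begin{proposition}
\label{prop:certificate}
Let $L\ge1$, and let $q$ be normalized with $\deg q\le L$ and $\lambda=\lambda(q)>0$.
Then
\[
 U_L(\Phi,k)\le P+(\lambda^{-1}-1)\Bigl(P-\frac1k\Bigr).
\]
\end{proposition}

\begin{proof}
Apply the linear maps $M\mapsto\Tr M$ and $M\mapsto\Phi(VMV^\dagger)$ to
\eqref{eq:depolarize}. Since $VV^\dagger/D=I_A/d_A$, this gives
\begin{equation}
 \int_{\sphere}q(\ip vy)^2\,d\mu(y)\equiv1,\qquad
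 \int_{\sphere}q(\ip vy)^2\sigma(y)\,d\mu(y)\equiv\lambda\sigma(v)+(1-\lambda)\tau.
 \label{eq:one-block}
\end{equation}
For a code $y\in\cX$, the polynomial $a_y(x)=\prod_{j=1}^kq(\ip{x_j}{y_j})$ has block
degree at most $L$. The tuple of polynomials
\[
 G(y)=\bigl(a_y^2,\ a_y^2\,\sigma(y_1),\ \dots,\ a_y^2\,\sigma(y_k)\bigr)
\]
depends continuously on $y$ and lies in a fixed finite-dimensional real vector space.
Its integral against $\mu^{\otimes k}$ factors over the blocks, and
\eqref{eq:one-block} evaluates each factor. By \eqref{eq:caratheodory}, there are
therefore a finite set $\cF\subset\cX$ and weights $p_y\ge0$ with
\begin{equation}
 \sum_{y\in\cF}p_ya_y^2\equiv1,\qquad
 \sum_{y\in\cF}p_ya_y^2\,\sigma(y_i)\equiv\lambda\sigma(x_i)+(1-\lambda)\tau
 \quad(i\in[k]).
 \label{eq:finite}
\end{equation}

No code has success probability above $P$. So for each $y\in\cF$, duality
\eqref{eq:duality} provides a Hermitian matrix $Z_y$ with $Z_y\succeq\sigma(y_i)/k$ for
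all $i$ and $\Tr Z_y\le P$. After adding a nonnegative multiple of $I_B$, we have
$\Tr Z_y=P$. Set
\[
 Y=\frac1\lambda\Bigl(\sum_{y\in\cF}p_ya_y^2\,Z_y-\frac{1-\lambda}k\,\tau\Bigr),
 \qquad
 \gamma=\frac1\lambda\Bigl(P-\frac{1-\lambda}k\Bigr).
\]
Then $Y$ is Hermitian of block degree at most $2L$, and \eqref{eq:finite} gives
\[
 \gamma-\Tr Y\equiv0,\qquad
 Y-\frac1k\sigma(x_i)\equiv
 \sum_{y\in\cF}\frac{p_y}\lambda\,a_y^2\Bigl(Z_y-\frac1k\sigma(y_i)\Bigr).
\]
Each summand is $RR^\dagger$ for
$R=\sqrt{p_y/\lambda}\;a_y\,(Z_y-\sigma(y_i)/k)^{1/2}$, which has block degree at most
$L$. Thus $(\gamma,Y)$ is feasible, and $\gamma=P+(\lambda^{-1}-1)(P-1/k)$.
\end{proof}

\medskip
\noindent\textbf{Main convergence.}
The following is \cite[Theorem~4.5]{TT}, with $c_1=5/4$.

\begin{theorem}
\label{thm:main}
Let $\Phi:\cL(\C^{d_A})\to\cL(\C^{d_B})$ be a quantum channel, let $k\ge2$ and
$L\ge1$, and write $P=\Psucc(\Phi,k)$ and $\rho=\rho_{2d_A,L}$. Then
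\begin{gather}
 P\le U_L(\Phi,k)\le\min\Bigl\{1,\ P+\rho\Bigl(P-\frac1k\Bigr)\Bigr\},
 \label{eq:main}\\
 0\le U_L(\Phi,k)-P\le\frac\rho{1+\rho}\Bigl(1-\frac1k\Bigr),
 \label{eq:uniform}\\
 U_L(\Phi,k)-P\le\frac{d_A(2d_A+3)}{L(L+2d_A+2)}\Bigl(P-\frac1k\Bigr)
 \le\frac{5d_A^2}{L^2}\Bigl(P-\frac1k\Bigr)
 \le\frac{5d_A^2}{L^2}\Bigl(1-\frac1k\Bigr).
 \label{eq:explicit}
\end{gather}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:rate}, $\lambda_{2d_A,L}>0$ and $\rho>0$. Apply
Proposition~\ref{prop:certificate} to a maximizer in \eqref{eq:rho}. Together with
Proposition~\ref{prop:basic}, this gives \eqref{eq:main}. The gap
$\delta=U_L(\Phi,k)-P$ thus satisfies $\delta\le\rho(P-1/k)$ and
$\rho\delta\le\rho(1-P)$, and adding these gives \eqref{eq:uniform}. For
\eqref{eq:explicit}, insert \eqref{eq:rate} with $D=2d_A$ into \eqref{eq:main} and use
$1/k\le P\le1$.
\end{proof}

In particular, \eqref{eq:main} shows that every level is exact when $P\in\{1/k,1\}$.

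\subsection{Binary messages and trace-norm contraction}

Let $\etatr(\Phi)$ be the supremum of
$\norm{\Phi(\xi)-\Phi(\xi')}_1/\norm{\xi-\xi'}_1$ over distinct input states, with
$\etatr(\Phi)=0$ if $d_A=1$. It is known that $\Psucc(\Phi,2)=(1+\etatr(\Phi))/2$
\cite{DFKR}. Substituting this into Theorem~\ref{thm:main} with $k=2$ recovers
\cite[Theorem~4.7]{TT}, again with an explicit constant.

\begin{corollary}
For every quantum channel $\Phi$ and every $L\ge1$, the number
$E_L(\Phi)=2U_L(\Phi,2)-1$ satisfies
\[
 \etatr(\Phi)\le E_L(\Phi)\le\min\bigl\{1,\ (1+\rho_{2d_A,L})\,\etatr(\Phi)\bigr\}
 \le\Bigl(1+\frac{5d_A^2}{L^2}\Bigr)\etatr(\Phi).
\]
In particular, $E_L(\Phi)=\etatr(\Phi)$ whenever $\etatr(\Phi)\in\{0,1\}$.
\end{corollary}

\end{document}
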